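# Discarding training data for the distance-based classifier: sharp thresholds for Gaussian classes with a common covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the distance-based classifier can be improved if its formula is fixed and one may only discard training observations. We treat two Gaussian classes with a common covariance matrix $\Sigma$ and $n\to\infty$ observations each. The mean difference $\delta$ satisfies $\delta^T\Sigma\delta=o(\Delta^2)$, where $\Delta=\|\delta\|^2$. On the full sample, consistency requires $\mathrm{tr}(\Sigma^2/\Delta^2)=o(n)$. We show that it can be obtained by $o(n)$ deletions if and only if $\log\det(I+\Sigma^2/\Delta^2)=o(n)$. For any fixed fraction of deletions we find the threshold with its exact constant, leaving only the boundary case open. The lower bound covers an oracle, and a data-driven exhaustive search attains it. Under one dominant spike, we also find the optimal limiting error for deletion budgets of order $\sqrt{n/\log n}$. It is a soft-thresholded version of the product-normal limit of Ishii (2017).

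**Key words and phrases:** Data selection, Distance-based classifier, HDLSS, Random subset sum, Strongly spiked eigenvalue model.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, a few directions often carry most of the variance. Sampling noise in those directions can dominate the difference of two sample means and spoil a classifier based on Euclidean distances. In this paper, we determine how much of this damage can be undone by leaving observations out.

Let $x_{i1},\dots,x_{in}$, $i=1,2$, be independent samples from $\pi_i=N_p(\mu_i,\Sigma)$. Write $\Sigma=\sum_s\lambda_sh_sh_s^T\ne O$, with $\lambda_1\ge\dots\ge\lambda_p\ge0$ and orthonormal $h_s$. Put $\delta=\mu_2-\mu_1$ and $\Delta=\|\delta\|^2>0$. Limits are taken as $n\to\infty$, possibly along a subsequence. The dimension and the parameters may depend on $n$ in any way.

The bias-corrected distance-based classifier was studied by Chan and Hall (2009) and Aoshima and Yata (2014). The latter proved consistency when $\mathrm{tr}(\Sigma^2)=o(n\Delta^2)$ and $\delta^T\Sigma\delta=o(\Delta^2)$. Ishii (2017) treated a strongly spiked eigenvalue (SSE) model with one dominant eigenvalue. There the limit law is a product of two normal variables, and the classifier needs $\Delta\gg\lambda_1/\sqrt n$. Aoshima and Yata (2019) and Chang et al. (2021) removed a fixed number of spikes by constructing different classifiers.

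We keep the classifier and choose its training set. For one spike with a small enough remainder, this moves the threshold from $\lambda_1/\sqrt n$ to $\lambda_12^{-n(1+o(1))}$, and no choice moves it further. Our main theorems give the threshold for arbitrary eigenvalues.

It is known that a subsample can outperform the full sample. Ma et al. (2018) proved this for a teacher who knows the true parameter. Sorscher et al. (2022) and Kolossov et al. (2024) studied selection guided by an auxiliary predictor. Bertsimas et al. (2015) balanced means and variances of experimental groups by optimization. Our selection uses the training data alone, while our lower bound holds for all subsamples simultaneously.

The proof leads to a random subset sum problem. For sums with signs $\pm1$, the optimal precision was found by Karmarkar et al. (1986) in dimension one and by Turner et al. (2020) in dimension $o(n)$. Deletion gives coefficients $0$ and $1$, so the symmetry used there is lost. Lueker (1998) treated such sums in dimension one. The multidimensional results that we know, such as Becchetti et al. (2022) and Borst et al. (2023), allow more general targets but require $n$ to be a superlinear power of the dimension. Lemma 3.2 below reaches the exact exponent in every dimension $o(n)$, with an additional quadratic constraint.

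## 2. Distance-based classifier on a subsample

A selection is a pair $A=(A_1,A_2)$ of subsets of $\{1,\dots,n\}$ with sizes $m_i=|A_i|\ge2$. Let $\bar x_{A_i}$ and $S_{A_i}$ be the sample mean and the unbiased sample covariance matrix of $\{x_{ij}:j\in A_i\}$. Put $d_A=\bar x_{A_2}-\bar x_{A_1}$. A new observation $x_0$ is assigned to $\pi_1$ if

$$W_A(x_0)=\Big(x_0-\frac{\bar x_{A_1}+\bar x_{A_2}}2\Big)^Td_A-\frac{\mathrm{tr}(S_{A_1})}{2m_1}+\frac{\mathrm{tr}(S_{A_2})}{2m_2}<0,\tag{2.1}$$

and to $\pi_2$ otherwise. Let $e(A)$ be the average of the two misclassification probabilities, conditional on the training data. For $0\le r\le n-2$, let $\mathcal A_r$ be the set of selections that discard at most $r$ observations from each class. The full sample is denoted by $A^0$.

We use the following conditions:

**(A-i)** $\delta^T\Sigma\delta/\Delta^2\to0$;

**(A-ii)** $\mathrm{tr}(\Sigma^2)/(n\Delta^2)\to0$;

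**(B-i)** $\sum_{s\ge2}\lambda_s^2/\lambda_1^2\to0$.

Let $\kappa_n=\sqrt{n/2}\,\Delta/(2\lambda_1)$. Let $U_1,U_2$ be independent $N(0,1)$ variables, with distribution function $\Phi$ and density $\phi$. In our setting, the earlier results read as follows. They are quoted for comparison and are not used in the proofs.

**Theorem 2.1 (Aoshima and Yata, 2014).** *Under (A-i) and (A-ii), $E\{e(A^0)\}\to0$.*

**Theorem 2.2 (Ishii, 2017).** *Under (A-i) and (B-i), if $\kappa_n\to\kappa\in(0,\infty)$, then $E\{e(A^0)\}\to P(U_1U_2\le-\kappa)$.*

In the regime of Theorem 2.2, (A-i) is equivalent to $n\delta^T\Sigma\delta/\lambda_1^2\to0$. This is the form in which the proof in Ishii (2017) uses its condition (B-v).

**Remark 2.1.** Under (A-i), condition (A-ii) is also necessary for the full sample. Indeed, $\delta^Td_{A^0}=\Delta\{1+o_P(1)\}$, whereas the Paley–Zygmund inequality gives $d_{A^0}^T\Sigma d_{A^0}\ge\mathrm{tr}(\Sigma^2)/n$ with probability at least $1/12$.

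## 3. Consistency threshold for arbitrary eigenvalues

With $\log_+x=\log\max(x,1)$, define

$$D=\sum_s\min\Big(1,\frac{\lambda_s^2}{\Delta^2}\Big),\qquad L_0=\sum_s\log_+\frac{\lambda_s}\Delta,\qquad L=L_0+\log_+\frac{\lambda_1}\Delta .$$

Let $H(\alpha)=-2\alpha\log\alpha-2(1-\alpha)\log(1-\alpha)$ for $0<\alpha\le1/2$, and $H(\alpha)=2\log2$ for $\alpha>1/2$. If $r/n\to\alpha$, then $\log|\mathcal A_r|=nH(\alpha)+o(n)$.

We begin with the lower bound.

**Theorem 3.1.** *Assume (A-i) and $r/n\to\alpha\in(0,1]$.*

*(i) If $\liminf D/n>0$, there is $c>0$ such that $P\{\min_{A\in\mathcal A_r}e(A)\ge c\}\to1$.*

*(ii) If $D=o(n)$ and $\liminf L/n>H(\alpha)$, then $\max_{A\in\mathcal A_r}|e(A)-1/2|\to0$ in probability.*

Next, we define a selection from the data. Let $X$ be the $2n\times p$ data matrix, and let $\Pi$ be the projection of $\mathbb R^{2n}$ that centers a vector within each class. Let $a_A\in\mathbb R^{2n}$ equal $-1/m_1$ on $A_1$, $1/m_2$ on $A_2$, and zero elsewhere. Let $\hat\lambda_s$ be the $s$th largest eigenvalue of the pooled sample covariance matrix $S=X^T\Pi X/(2n-2)$, with $\hat\lambda_s=0$ for $s>p$. Put $\hat\gamma=(2n-2)\hat\lambda_n$.

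Let $\hat A$ minimize

$$J(A)=\frac{\|\Pi(Xd_A-\hat\gamma a_A)\|}{\sqrt{2n}}+\frac{|\mathrm{tr}(S_{A_2})-\mathrm{tr}(S_{A_1})|}m\tag{3.1}$$

over selections with $m_1=m_2=m\ge\max(n-r,n/2)$. The first term measures the within-class spread of the training scores. The subtraction of $\hat\gamma a_A$ follows the idea of the noise-reduction method of Yata and Aoshima (2012). The rule needs neither $\Delta$ nor the number of spikes.

Two lemmas show that a selection with small $J$ exists. The first turns a small probability into one that tends to one. Its proof follows Lueker (1998) in tracking the measure of the reachable set, and uses Gaussian noise stability to control the growth.

**Lemma 3.1.** *Let $T\to\infty$ and $d\le T$. Let $y\sim N_d(0,TI)$ and $\xi_1,\dots,\xi_T\sim N_d(0,I)$ be independent. Fix a sequence $\ell_*=o(T)$. Uniformly over Borel sets $\Omega$ with $P(y\in\Omega)\ge e^{-\ell_*}$,*

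$$P\Big(y+\sum_{t\in\mathcal I}\xi_t\in\Omega\ \text{ for some }\mathcal I\subset\{1,\dots,T\}\Big)\to1 .$$

**Lemma 3.2.** *Let $1\le k=o(n)$, and let $g_{ij}\sim N_k(0,I)$, $i=1,2$, $j\le n$, be independent. Let $\Gamma\ge O$ be diagonal with $\mathrm{tr}(\Gamma^2)=1$. Put $f(g)=(g,g^T\Gamma g)\in\mathbb R^{k+1}$ and*

$$Y_A=\sum_{j\in A_2}f(g_{2j})-\sum_{j\in A_1}f(g_{1j}),\qquad \mathcal B=\prod_{s=1}^{k+1}[-\sqrt n\,w_s,\sqrt n\,w_s],$$

*where $0<w_s\le1$. Suppose that $r/n\to\alpha\in(0,1/2]$ and $\limsup n^{-1}\sum_s\log(1/w_s)<H(\alpha)$. Then, with probability tending to one, some $A\in\mathcal A_r$ with $m_1=m_2$ has $Y_A\in\mathcal B$.*

These lemmas give the converse of Theorem 3.1.

**Theorem 3.2.** *Assume (A-i) and $r/n\to\alpha\in(0,1]$. If $D=o(n)$ and $\limsup L/n<H(\alpha)$, then $e(\hat A)\to0$ in probability.*

**Corollary 3.1.** *Assume (A-i). There is a sequence $r=o(n)$ for which $\min_{A\in\mathcal A_r}e(A)\to0$ in probability if and only if*

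$$\log\det(I+\Sigma^2/\Delta^2)=o(n).\tag{3.2}$$

*Under (3.2), one can choose $r=o(n)$ so that $e(\hat A)\to0$ in probability.*

Thus a vanishing fraction of deletions replaces the trace in (A-ii) by a log-determinant.

**Remark 3.1.** Assume (A-i) and $\alpha\ge1/2$.

(a) If $\sum_{s\ge2}\lambda_s^2=o(n\Delta^2)$, then $D=o(n)$ and $L=2\log_+(\lambda_1/\Delta)+o(n)$. The critical sample size is therefore $\log_2(\lambda_1/\Delta)$, compared with $(\lambda_1/\Delta)^2$ for the full sample. For example, take $\lambda_1=p^a$, $\lambda_2=O(1)$, $\delta\perp h_1$ and $\Delta=p^b$, where $1/2<b<a$ and $p\to\infty$. The full sample needs $n\gg p^{2(a-b)}$. With selection, the threshold is $n\sim(a-b)\log_2p$.

(b) If $\lambda_s=s^{-a}$ with $a>1/2$ and $p\ge n$, consistency by selection is possible exactly when $\Delta\gg n^{-a}$. The full sample needs $\Delta\gg n^{-1/2}$. Here the number of eigenvalues above $\Delta$ can be of any order $o(n)$.

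**Remark 3.2.** The largest eigenvalue is counted twice in $L$ because of the bias correction. If the trace terms are dropped from (2.1) and (3.1), Theorems 3.1 and 3.2 hold with $L_0$ in place of $L$. In Remark 3.1(a), the critical sample size is then halved.

**Remark 3.3.** The boundary case $L/n\to H(\alpha)$ is not settled here. The selection $\hat A$ is defined by exhaustive search, and we do not claim that it can be computed efficiently. The lower bounds concern rule (2.1), not classifiers that transform the data.

## 4. Optimal error under a single strong spike

We return to the regime of Theorem 2.2, where far fewer deletions suffice and a simple rule is optimal. Put $d=d_{A^0}$, $\hat\sigma^2=d^TSd$, $\tilde\lambda=\hat\lambda_1-\hat\lambda_n$ and

$$\hat\jmath=\min\Big\{r,\ \Big\lfloor\frac{n\hat\sigma}{2\tilde\lambda\sqrt{\log n}}\Big\rfloor\Big\}.$$

Let $\tilde A$ discard the $\hat\jmath$ observations of $\pi_2$ with the largest values of $x_{2j}^Td$, and the $\hat\jmath$ observations of $\pi_1$ with the smallest values of $x_{1j}^Td$. These are the observations that the full-sample rule finds easiest. This agrees with the advice of Sorscher et al. (2022) to prune easy examples when data are plentiful.

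**Theorem 4.1.** *Assume (A-i), (B-i), $\kappa_n\to\kappa\in(0,\infty)$ and $r\sqrt{(\log n)/n}\to t\in[0,\infty]$. Then $e(\tilde A)-\min_{A\in\mathcal A_r}e(A)\to0$ in probability, and*

$$\min_{A\in\mathcal A_r}e(A)\Rightarrow\Phi\Big(\frac{-\kappa}{(|U_2|-\sqrt2\,t)_+}\Big),$$

*where $\Rightarrow$ denotes convergence in distribution and $\Phi(-\kappa/0)=0$. In particular, the smallest attainable limit of the expected error is*

$$P\{U_1(|U_2|-\sqrt2\,t)_+\le-\kappa\}.$$

**Remark 4.1.** The case $t=0$ shows that the error in Theorem 2.2 cannot be improved by $o(\sqrt{n/\log n})$ deletions, even by an oracle. The case $t=\infty$ shows that any budget of larger order brings it to zero.

## Appendix

We write "whp" for "with probability tending to one". Matrix norms are operator norms, and $c,C$ are positive constants that may change.

Let $\mathcal E$ have rows $(x_{ij}-\mu_i)^T$. Then $\mathcal E=\sum_s\lambda_s^{1/2}z_sh_s^T$ with independent $z_s\sim N_{2n}(0,I)$. Put $G=\mathcal E\mathcal E^T$, $a=a_A$ and $\bar\varepsilon_i=\bar x_{A_i}-\mu_i$. Given the training data and $x_0\in\pi_i$, we have $W_A(x_0)\sim N(M_i,\sigma_A^2)$, where

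$$M_1=-\frac\Delta2-\delta^T\bar\varepsilon_2+B_A,\qquad M_2=\frac\Delta2-\delta^T\bar\varepsilon_1+B_A,\tag{A.1}$$

$$B_A=\frac{Q_1-Q_2}2,\qquad Q_i=\|\bar\varepsilon_i\|^2-\frac{\mathrm{tr}(S_{A_i})}{m_i},\qquad \sigma_A^2=\sum_s(\lambda_s^{1/2}h_s^T\delta+\lambda_sz_s^Ta)^2.\tag{A.2}$$

Hence

$$e(A)=\tfrac12-\tfrac12\{\Phi(M_2/\sigma_A)-\Phi(M_1/\sigma_A)\}.\tag{A.3}$$

Since $E\|\mathcal E\delta\|^2=2n\delta^T\Sigma\delta$, condition (A-i) gives

$$\|\mathcal E\delta\|=o_P(\sqrt n\,\Delta).\tag{A.4}$$

For deterministic weights $v_s\ge0$, we also have

$$\Big\|\sum_sv_s(z_sz_s^T-I)\Big\|=O_P\Big\{\Big(n\sum_sv_s^2\Big)^{1/2}+n\max_sv_s\Big\}.\tag{A.5}$$

This follows from Bernstein's inequality for weighted chi-square sums and a union bound over a $1/4$-net of the unit sphere with at most $9^{2n}$ points.

### Proof of Theorem 3.1

We have $2/n\le\|a\|^2\le1$. Put $R_A=\sigma_A/\|a\|$. By (A.4), whp all selections satisfy

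$$|\delta^T\bar\varepsilon_i|\le\sqrt n\,\Delta,\qquad \frac{|M_2-M_1|}{\sigma_A}=\frac{|\Delta+a^T\mathcal E\delta|}{\sigma_A}\le\frac{2\sqrt n\,\Delta}{R_A}.\tag{A.6}$$

For fixed $A$, the variable $R_A^2$ is a sum of squares of independent normal variables with variances $\lambda_s^2$. Nonzero means only decrease its Laplace transform. Thus, for all $K,\theta>0$,

$$P(R_A\le K\sqrt n\,\Delta)\le e^{\theta K^2n/2}\prod_s(1+\theta\lambda_s^2/\Delta^2)^{-1/2}.\tag{A.7}$$

*Part (i).* Take $K=\theta^{-1/2}$ and use $\log(1+\theta x)\ge\min(1,x)\log(1+\theta)$. The bound (A.7) becomes $e^{n/2}(1+\theta)^{-D/2}$, which is eventually below $5^{-n}$ for a large fixed $\theta$. There are at most $4^n$ selections. So whp all of them have $|M_2-M_1|/\sigma_A\le2\sqrt\theta$, and (A.3) gives $e(A)\ge\Phi(-\sqrt\theta)$.

*Part (ii).* Fix $K$ and work on the event (A.6). If $R_A>K\sqrt n\,\Delta$, then $|e(A)-1/2|\le1/K$. If $|B_A|>n\Delta$, then $M_2/M_1=1+O(n^{-1/2})$. Since $|x|\phi(x)$ is bounded, this gives $|e(A)-1/2|=O(n^{-1/2})$. It therefore suffices to show that whp no $A\in\mathcal A_r$ satisfies both

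$$R_A\le K\sqrt n\,\Delta\quad\text{and}\quad|B_A|\le n\Delta.\tag{A.8}$$

Fix $\theta\le1$ and keep only the factors with $\lambda_s>\Delta$ in (A.7). There are at most $D=o(n)$ of them. The first event in (A.8) thus has probability at most $\exp\{\theta K^2n/2-L_0+o(n)\}$.

That event depends only on the two subsample means. Suppose that $m_i\ge3$ for some $i$. Then $2B_A$ contains a term $\pm\lambda_1\chi^2_{m_i-1}/\{m_i(m_i-1)\}$ that is independent of the means and of its other terms. The density of $\chi^2_{m_i-1}$ is at most $1/2$. Hence the conditional probability of the second event is at most $\min(1,2n^3\Delta/\lambda_1)$.

There are at most $n^4$ selections with $m_1=m_2=2$, and $L_0\ge L/2$. The probability that some $A$ satisfies (A.8) is therefore at most

$$e^{\theta K^2n/2+o(n)}\{e^{nH(\alpha)-L}+e^{-L/2}\}.$$

This tends to zero when $\theta$ is small enough. Letting $K\to\infty$ completes the proof. ∎

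### Proof of Lemma 3.1

We use two published inequalities. Let $V,V'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho<1$. Let $U,U'$ be jointly Gaussian standard variables with correlation $\rho$.

- **Noise stability** (Borell, 1985; see Mossel and Neeman, 2015). If $P(V\in F)=\Phi(u)$ and $P(V'\in F')=\Phi(u')$, then $P(V\in F,V'\in F')\le P(U\le u,U'\le u')$.
- **Hypercontractivity** (Nelson, 1973). $P(V\in F,V'\in F)\le P(V\in F)^{2/(1+\rho)}$.

Let $\nu_s=N_d(0,sI)$ and $\xi\sim\nu_1$. Fix $\eta>0$; constants below may depend on $\eta$. Consider a set $F$ with $q=\nu_T(F)=e^{-\ell}$ and $\eta\le\ell\le\ell_*$. We claim that, for large $T$,

$$E\log\frac{\nu_T\{F\cup(F-\xi)\}}{q}\ge c\sqrt{\ell/T}.\tag{A.9}$$

*Step 1: changing the variance.* Put $\ell(s)=-\log\nu_s(F)$. For $x\sim\nu_s$ and $\chi^2=\|x\|^2/s$, differentiation gives

$$\frac{d\ell(s)}{ds}=-\frac{E(\chi^2-d\mid x\in F)}{2s}.$$

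Jensen's inequality and the chi-square moment generating function give

$$\theta E(\chi^2-d\mid x\in F)\le\ell(s)+\frac{d\theta^2}{1-2|\theta|},\qquad|\theta|<\tfrac12 .$$

Optimizing in $\theta$ yields $|E(\chi^2-d\mid x\in F)|\le2\sqrt{d\,\ell(s)}+2\ell(s)$. So the derivative of $\sqrt{\ell(s)}$ is at most $\{\sqrt d+\sqrt{\ell(s)}\}/(2s)$ in absolute value. Since $d,\ell\le T$, we obtain $|\sqrt{\ell(T+1)}-\sqrt\ell|\le C/\sqrt T$.

Put $q'=\nu_{T+1}(F)$, $u=\Phi^{-1}(q)$ and $u'=\Phi^{-1}(q')$. By Mills' ratio, $\phi\{\Phi^{-1}(e^{-x})\}\asymp e^{-x}\sqrt x$ for $x\ge\eta/2$. It follows that

$$q'/q\to1,\qquad|u'-u|\le C/\sqrt T,\qquad|u|\le\sqrt T,\qquad\phi(u)\ge cq\sqrt\ell .$$

*Step 2: the mean gain.* Let $N=\nu_T\{(F-\xi)\setminus F\}/q$. Apply noise stability to $y/\sqrt T$ and $(y+\xi)/\sqrt{T+1}$, for which $\rho^2=T/(T+1)$. This gives

$$qE(N)=P(y\notin F,\ y+\xi\in F)\ge P(U>u,\ U'\le u').$$

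Write $U'=\rho U+U''/\sqrt{T+1}$, with $U''$ independent of $U$. For a large constant $C$, the last event contains $\{u<U\le u+T^{-1/2},\ U''\le-C\}$. This has probability at least $c\phi(u)/\sqrt T$. Hence $E(N)\ge c\sqrt{\ell/T}$.

*Step 3: truncation.* We have $N\le N':=\nu_T(F-\xi)/q$ and $E(N')=q'/q\le2$. If $y'$ is an independent copy of $y$, then $q^2E(N'^2)=P(y+\xi\in F,\ y'+\xi\in F)$. Hypercontractivity with $\rho=1/(T+1)$ gives

$$\mathrm{Var}(N')\le(q'/q)^2\{e^{2\ell(T+1)/T}-1\}\le C\ell/T.$$

Consequently $E(N-3)_+\le\mathrm{Var}(N')=o(\sqrt{\ell/T})$. Since $\log(1+N)\ge\min(N,3)/3$, this proves (A.9).

*Step 4: iteration.* Put $\Omega_0=\Omega$ and $\Omega_t=\Omega_{t-1}\cup(\Omega_{t-1}-\xi_t)$. The sequence $\ell_t=-\log\nu_T(\Omega_t)$ is nonincreasing. On $\{\ell_{t-1}\ge\eta\}$, we have

$$\sqrt{\ell_{t-1}}-\sqrt{\ell_t}\ge\frac{\ell_{t-1}-\ell_t}{2\sqrt{\ell_{t-1}}},$$

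and by (A.9) the conditional mean of the right side is at least $c/\sqrt T$. Summing over $t\le T$ gives $\sqrt{\ell_*}\ge c\sqrt T\,P(\ell_T\ge\eta)$. Thus $\ell_T\to0$ in probability. The probability in the lemma equals $E(e^{-\ell_T})$. ∎

### Proof of Lemma 3.2

In this proof, write $L=\sum_s\log(1/w_s)$. For a small fixed $\beta\in(0,\alpha)$, reserve $2\lfloor\beta n/2\rfloor$ observations in each class. Let $\mathcal M$ be the family of selections consisting of exactly $n-r$ unreserved observations from each class.

*Step 1: the unreserved sums cover a large volume.* We have

$$n^{-1}\log|\mathcal M|\to(1-\beta)H\{(\alpha-\beta)/(1-\beta)\}.$$

Choose $\beta$ so that this limit exceeds $\limsup L/n$. For $A,A'\in\mathcal M$, put $j=|A_1\setminus A_1'|+|A_2\setminus A_2'|$. Given $A$, at most $\sum_{i\le2\eta n}\binom{2n}i$ choices of $A'$ have $j\le\eta n$. For a small fixed $\eta>0$, such pairs therefore form a proportion at most $e^{-L}$ of $\mathcal M^2$.

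Suppose that $j>\eta n$. Then $Y_A-Y_{A'}$ is the difference of two independent sums of $j$ copies of $f(g)$. Its first $k$ coordinates are $N_k(0,2jI)$. Its last coordinate contains a term $\|\Gamma\|\chi^2_{j-1}$, independent of those coordinates and of the remaining terms, and $\|\Gamma\|\ge k^{-1/2}$. Hence

$$P(Y_A-Y_{A'}\in2\mathcal B)\le\Big(\prod_{s\le k}\frac{4\sqrt n\,w_s}{\sqrt{4\pi j}}\Big)\,2\sqrt{nk}\,w_{k+1}\le e^{-L+o(n)}.$$

By Markov's inequality, whp the proportion of all pairs with $Y_A-Y_{A'}\in2\mathcal B$ is at most $e^{-L+o(n)}$.

Also, $E\|Y_A\|^2\le2n(k+2)$. So whp at least half of the $A\in\mathcal M$ have $\|Y_A\|^2\le n\sqrt{nk}$. Let $\Omega$ be the union of the boxes $\mathcal B-Y_A$ over these $A$, and let $\psi$ be the sum of their indicators. By the Cauchy–Schwarz inequality, whp

$$\mathrm{vol}(\Omega)\ge\frac{(\int\psi)^2}{\int\psi^2}\ge\mathrm{vol}(\mathcal B)e^{L-o(n)}\ge n^{(k+1)/2}e^{-o(n)},\qquad\sup_{x\in\Omega}\|x\|^2=o(n^2).\tag{A.10}$$

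The $o(\cdot)$ terms can be taken deterministic.

*Step 2: the reserve supplies Gaussian increments.* Divide the reserve into units, each with two vectors $g_1,g_2$ from class 1 and two vectors $g_3,g_4$ from class 2. The vectors

$$u=\tfrac12(g_3+g_4-g_1-g_2),\qquad u'=\tfrac12(g_3+g_4+g_1+g_2),$$
$$v=\tfrac12(g_3-g_4-g_1+g_2),\qquad v'=\tfrac12(g_3-g_4+g_1-g_2)$$

are independent $N_k(0,I)$. Including the unit adds $2(u,w)$ to $Y_A$, where $w=u^T\Gamma u'+v^T\Gamma v'$. Given $u$ and $v$, the variable $w$ is centered normal with variance $\|\Gamma u\|^2+\|\Gamma v\|^2$.

The variable $\|\Gamma v\|^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund and Markov inequalities, it lies in $[1/2,24]$ with probability at least $1/24$. The conditional density of $w$ given $u$ is therefore at least

$$c(24+\|\Gamma u\|^2)^{-1/2}e^{-w^2}\ge c'e^{-\|\Gamma u\|^2/2-w^2}.$$

Since $\det(I+\Gamma^2)\le e$, the law of $2(u,w)$ dominates $c_0N_{k+1}(0,\Psi)$ for an absolute constant $c_0>0$. Here $\Psi=4\,\mathrm{diag}\{(I+\Gamma^2)^{-1},1/2\}$ has eigenvalues in $[2,4]$.

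On an enlarged probability space, we can thus mark the units independently with probability $c_0$ so that, given the marks, the marked increments are independent $N_{k+1}(0,\Psi)$. Whp there are at least $2T$ marked units, where $T=\lfloor c_0\beta n/5\rfloor$.

*Step 3: hitting the covered set.* Let $y$ be the sum of the first $T$ marked increments, and let $\xi_1,\dots,\xi_T$ be the next $T$. They are independent of $\Omega$. By (A.10), the density of $y$ on $\Omega$ is at least $(8\pi T)^{-(k+1)/2}e^{-o(n)}$. Since $k=o(n)$, we get $P(y\in\Omega\mid\Omega)\ge e^{-o(n)}$.

Apply Lemma 3.1 after multiplying by $\Psi^{-1/2}$. Whp there are $A\in\mathcal M$ and $\mathcal I$ with $Y_A+y+\sum_{t\in\mathcal I}\xi_t\in\mathcal B$. Adding the corresponding units to $A$ gives the required selection. ∎

### Proof of Theorem 3.2

Replacing $r$ by $\min(r,\lfloor n/2\rfloor)$, we may assume $r\le n/2$. Put $\epsilon=\{(D+1)/n\}^{1/4}\to0$ and $k=\max(1,\#\{s:\lambda_s>\epsilon\Delta\})$. Then

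$$k\le n\epsilon^2,\qquad\max_{s>k}\lambda_s\le\epsilon\Delta,\qquad\sum_{s>k}\lambda_s^2\le D\Delta^2.$$

Let $Z=(z_1,\dots,z_k)$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ and $\gamma=\sum_{s>k}\lambda_s$. By (A.5),

$$G=Z\Lambda Z^T+\gamma I+R,\qquad\|R\|=o_P(n\Delta),\qquad\Big\|\sum_{s>k}\lambda_s^2z_sz_s^T\Big\|=o_P(n\Delta^2).\tag{A.11}$$

As $k=o(n)$, all $k$ singular values of $Z$ and of $\Pi Z$ are $\sqrt{2n}\{1+o_P(1)\}$. The number $\hat\gamma$ is the $n$th eigenvalue of $\Pi G\Pi$. Since $k<n$, Weyl's inequality on the range of $\Pi$ gives $|\hat\gamma-\gamma|\le\|R\|$.

*Small $J$ implies small error.* The following estimates are uniform over selections with $m_1=m_2=m\ge n/2$, for which $\|a\|^2\le4/n$. Put $F_A=\|\Lambda Z^Ta\|$. From $\Pi Xd_A=\Pi\mathcal E\delta+\Pi Ga$, (A.2), (A.4) and (A.11), we obtain

$$\frac{\|\Pi(Xd_A-\hat\gamma a)\|}{\sqrt{2n}}=F_A\{1+o_P(1)\}+o_P(\Delta),\qquad\sigma_A\le F_A+o_P(\Delta).\tag{A.12}$$

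Let $b$ be the entrywise absolute value of $a$. Since $m_1=m_2$, we have $a^Tb=0$. Therefore

$$\big|\|\bar\varepsilon_2\|^2-\|\bar\varepsilon_1\|^2\big|=|a^TGb|\le O_P(1)F_A+o_P(\Delta).\tag{A.13}$$

It follows that $\sigma_A+|B_A|\le O_P(1)J(A)+o_P(\Delta)$. Also, $\delta^T\bar\varepsilon_i=o_P(\Delta)$ by (A.4). In view of (A.1) and (A.3), it remains to prove that $\min J=o_P(\Delta)$.

*A selection with small $J$ exists.* Put $\omega=\{\mathrm{tr}(\Lambda^2)\}^{1/2}\le\sqrt k\,\lambda_1$. Apply Lemma 3.2 to the rows of $Z$, with

$$\Gamma=\Lambda/\omega,\qquad w_s=\min(1,\Delta/\lambda_s)\ \ (s\le k),\qquad w_{k+1}=w_1 .$$

Then $\sum_s\log(1/w_s)=L$. Whp we obtain a selection with $F_A\le\sqrt{kn}\,\Delta/m=o(\Delta)$ and $\omega|Y_{A,k+1}|\le\sqrt{kn}\,\Delta$. Moreover, by (A.11),

$$(m-1)|\mathrm{tr}(S_{A_2})-\mathrm{tr}(S_{A_1})|\le\omega|Y_{A,k+1}|+2m\|R\|+m|a^TGb|.$$

By (A.13), the right side is $o_P(n^2\Delta)$. Together with (A.12), this gives $J(A)=o_P(\Delta)$. ∎

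*Proof of Remark 3.2.* Dropping the trace terms changes neither $\sigma_A$ nor $M_2-M_1$. For the lower bound, use only the first event in (A.8). For the upper bound, take $w_{k+1}=1$ and note that (A.13) alone now controls $B_A$. ∎

### Proof of Corollary 3.1

We have $\log(1+x^2)\asymp\min(1,x^2)+\log_+x$ and $L_0\le L\le2L_0$. So (3.2) is equivalent to $D+L=o(n)$. If this holds, Theorem 3.2 applies with $r=\lfloor n/j\rfloor$ for every fixed $j\ge2$. A diagonal argument gives a suitable $r=o(n)$.

If it fails, there is a subsequence along which either $\liminf D/n>0$, or $D=o(n)$ and $\liminf L/n>0$. Theorem 3.1, with $\alpha$ small enough, then excludes every $r=o(n)$. ∎

### Proof of Theorem 4.1

Assume first that $t<\infty$. Put $\zeta_A=\sqrt{n/2}\,z_1^Ta_A$ and $\zeta=\zeta_{A^0}\sim N(0,1)$. Write $\tau_*=\sum_{s\ge2}\lambda_s^2$, and recall that $\Delta\asymp\lambda_1/\sqrt n$.

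*Step 1: the error is determined by $\zeta_A$.* For $A\in\mathcal A_r$, we have $\|a_A-a_{A^0}\|_1\le4r/n$. Gaussian concentration gives $\max_j\sum_{s\ge2}\lambda_s^2z_{sj}^2=O_P(\tau_*\log n)$. Hence, uniformly on $\mathcal A_r$,

$$\Big\{\sum_{s\ge2}\lambda_s^2(z_s^Ta_A)^2\Big\}^{1/2}=O_P\Big\{\sqrt{\tau_*}\Big(\frac1{\sqrt n}+\frac{r\sqrt{\log n}}n\Big)\Big\}=o_P(\Delta).$$

By (A.2) and (A-i), $\sigma_A=\sqrt{2/n}\,\lambda_1\{|\zeta_A|+o_P(1)\}$.

With all indices restricted to class $i$,

$$m_i(m_i-1)Q_i=\sum_{j\ne l}G_{jl}-2\sum_{j\notin A_i}\sum_{l\ne j}G_{jl}+\sum_{j,l\notin A_i,\ j\ne l}G_{jl}.$$

The first sum is $O_P(n\lambda_1)$. The variables $G_{jl}$ ($j\ne l$) and $n^{-1/2}\sum_{l\ne j}G_{jl}$ are Gaussian bilinear forms with variance $O(\lambda_1^2)$. They have exponential tails, so their maxima are $O_P(\lambda_1\log n)$. Thus, uniformly,

$$Q_i=O_P\{\lambda_1(n+r\sqrt n\log n+r^2\log n)/n^2\}=o_P(\Delta).$$

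Combining this with (A.1), (A.3) and (A.4), we get

$$\max_{A\in\mathcal A_r}|e(A)-\Phi(-\kappa/|\zeta_A|)|=o_P(1).\tag{A.14}$$

*Step 2: the largest possible shift.* Let $g_{(1)}\ge\dots\ge g_{(n)}$ be the order statistics of $n$ independent $N(0,1)$ variables. Uniformly in $j\le r$,

$$\sum_{l\le j}g_{(l)}=j\sqrt{\log n}+o_P(\sqrt n).\tag{A.15}$$

The upper bound follows from $E\sum_l(g_{(l)}-\sqrt{\log n})_+=O(\sqrt n/\log n)$. For the lower bound, fix $\eta\in(0,1)$. Whp the number of variables above $(1-\eta)\sqrt{\log n}$ is $n^{1-(1-\eta)^2/2+o(1)}$, which exceeds $r$.

Apply (A.15) to both tails in both classes. This gives $\max_{\mathcal A_r}|\zeta_A-\zeta|\le\sqrt2\,t+o_P(1)$, and so

$$\min_{A\in\mathcal A_r}|\zeta_A|\ge(|\zeta|-\sqrt2\,t)_+-o_P(1).\tag{A.16}$$

*Step 3: trimming attains the shift.* The within-class residuals are independent of $d$. Put $\sigma=\sigma_{A^0}$ and $\rho=\lambda_1^{1/2}h_1^Td/\sigma$. By Step 1, $\rho=\mathrm{sign}(\zeta)+o_P(1)$.

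Given $d$, the variables $x_{ij}^Td/\sigma$ and the entries of $z_1$, both centered within classes, are jointly distributed as the centered versions of

$$g_{ij}\qquad\text{and}\qquad\rho g_{ij}+\sqrt{1-\rho^2}\,g'_{ij},$$

where all $g_{ij},g'_{ij}$ are independent $N(0,1)$. In particular, $\hat\sigma/\sigma\to1$ in probability.

By (A.5) and (B-i), $\|\sum_{s\ge2}\lambda_s(z_sz_s^T-I)\|=o_P(n\lambda_1)$. Weyl's inequality then gives $\tilde\lambda/\lambda_1\to1$ in probability. Therefore

$$\hat\jmath\sqrt{2(\log n)/n}=\min(\sqrt2\,t,|\zeta|)+o_P(1).$$

By (A.15), the discarded $g_{ij}$ sum to $(-1)^i\hat\jmath\sqrt{\log n}+o_P(\sqrt n)$ in class $i$. The discarded $g'_{ij}$ sum to $O_P(\sqrt n)$, and their coefficient is $o_P(1)$. Hence

$$\zeta_{\tilde A}=\zeta-\mathrm{sign}(\zeta)\min(\sqrt2\,t,|\zeta|)+o_P(1).$$

So $\tilde A$ attains (A.16). The function $x\mapsto\Phi(-\kappa/x)$ is increasing, bounded and uniformly continuous on $[0,\infty)$. Thus (A.14) proves the theorem for $t<\infty$.

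Finally, let $t=\infty$. Fix $t'<\infty$ and consider the budget $r'=\lfloor t'\sqrt{n/\log n}\rfloor$. On $\{|\zeta|<\sqrt2\,t'\}$, apart from an event of vanishing probability, the rules with budgets $r$ and $r'$ coincide and have error $o_P(1)$. Letting $t'\to\infty$ gives $e(\tilde A)\to0$ in probability. ∎
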